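# Peak Torque and the Number of Burns in Continuous Attitude Stabilization with Intermittent Thrust

Claude

*Autonomous unpublished manuscript*

## Abstract

The peak torque that a continuous control law needs to take a rigid spacecraft from rest to a target quaternion within $N$ scheduled thruster windows is studied. The windows have length $\delta$ and recur with period $T\ge2\delta$. Persistence filter controllers started at rest halt the body between windows, so for fixed $N$ their peak is at least of order $\delta^{-2}$. Coasting between two burns lowers the peak of any single maneuver to order $(\delta T)^{-1}$. It is shown that no continuous two-burn law obtains this saving if the body is nonspherical and the range of initial errors exceeds an explicit angle in $[180^\circ,360^\circ)$. The peak remains of order $\delta^{-2}$, even when multi-revolution coasts and a small final error are allowed. Three burns always suffice: for each $N\ge3$, one continuous law attains the optimal order $(N^2\delta T)^{-1}$ from every quaternion except the antipode. Two burns suffice for spherical bodies, and for errors below $180^\circ$.

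## Introduction

This paper studies how large the torque must be when a spacecraft has to reach a commanded attitude within a given number of thruster firings. Gas thrusters are reliable only between their rise and fall transients. Srikant and Akella [2][3] model this by multiplying the torque command by a known gain $g(t)$ that vanishes outside the firing windows. Their persistence filter controller converges exponentially but produces torque spikes. Arjun Ram and Akella [1] introduce a dynamic gain, and their simulations show lower spikes together with a slower response.

Both controllers are continuous, and both are designed for every initial quaternion other than the antipode of the target. It is natural to ask how much of the spike these two features force. How many windows must such a law use before its peak torque falls to the order needed by a single preplanned maneuver?

**Definition 1 (Continuous $N$-burn law).** Let $K$ be a set of unit quaternions. A continuous $N$-burn law on $K$ assigns, to each state of rest with attitude in $K$, an input $u(\cdot)$ that leaves the spacecraft at rest at the quaternion $1$ when the $N$th window closes. The input depends continuously, in the $L^1$ norm, on the initial attitude. The *peak* of the law is the supremum of $\|u(t)\|$ over time and over $K$.

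Any locally Lipschitz static or dynamic feedback with a fixed initial controller state has this continuity while its solutions exist. For short windows, and sets $K$ that omit only a small neighborhood of the antipode, the answer proved below is **three** windows for every nonspherical rigid body and two for a spherical one.

Work on persistently excited inputs, such as that of Chitour and Sigalotti [4], concerns stability and decay rates. Reorientation by coasting between two impulses is classical. Martz [5] computed its cost for asymmetric spacecraft, and Maclean et al. [6] plan maneuvers along natural motions. For axisymmetric bodies, Bates and Fassò [7] found the conjugate points of the coasting motion, and Podobryaev and Sachkov [8] found the shortest coasts.

Two obstructions to continuity are close to the one found here. Bhat and Bernstein [9] rule out global continuous stabilization, but that obstruction disappears once the antipode is removed. Mescher and Stegemeyer [10, Proposition 3.7], following Recio-Mitter, show that shortest geodesics cannot be selected continuously across a cut locus. This does not bound the torque, since a controller may use longer coasts and may correct a miss while it burns. The main new step is an obstruction that covers coasts of every length and survives a fixed miss distance.

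Vectors in $\mathbb R^3$ are identified with pure quaternions, with basis $e_1,e_2,e_3$. A quaternion $q$ has scalar part $q_0$, vector part $q_v$ and conjugate $\bar q$, and $\|\cdot\|$ is the Euclidean norm. The next section gives the model. The motivation and main result follow, then the controller, then the lower bound for two burns. Numerical values for the satellites of [1] precede the conclusions.

## Kinematics and Dynamics

The attitude $\beta\in\mathbb S^3$ and body rate $\omega$ satisfy

$$\dot\beta=\tfrac12\beta\omega,\qquad J\dot\omega=-\omega\times J\omega+g(t)u. \tag{1}$$

Principal axes are used, so $J=\operatorname{diag}(J_1,J_2,J_3)$. It is assumed throughout that

$$0<J_1\le J_2\le J_3\le J_1+J_2. \tag{2}$$

The last inequality holds for every mass distribution. The body is *spherical* if $J_1=J_3$ and *flat* if $J_3=J_1+J_2$. The gain $g$ is known, piecewise continuous and $T$-periodic, with

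$$0\le g\le1,\qquad g=0\ \text{on }(\delta,T),\qquad 0<\delta\le \frac T2,\qquad \mu:=\int_0^\delta g\,dt\ge\frac\delta2. \tag{3}$$

The nominal pulse of [1] satisfies these conditions.

Write $\angle q=2\arccos q_0\in[0,2\pi]$. Then $\angle(\bar qq')$ is a bi-invariant distance on $\mathbb S^3$, and it is at least $2\|q-q'\|$. For $0<\Theta<2\pi$, the set $K_\Theta=\{q:\angle q\le\Theta\}$ is a closed three-dimensional ball. Along solutions of Eq. (1),

$$\angle\big(\bar\beta(s)\beta(t)\big)\le\frac1{J_1}\int_s^t\|J\omega\|,\qquad \Big|\frac d{dt}\|J\omega\|\Big|\le\|gu\|. \tag{4}$$

A *coast* is a motion with zero torque. Coasts are the geodesics of the left-invariant metric $\|\omega\|_J=(\omega^TJ\omega)^{1/2}$. Let $(\gamma_w,\omega_w)$ be the coast with $\gamma_w(0)=1$ and $\omega_w(0)=w$, and set

$$q(t;w)=\bar\gamma_w(-t/2)\,\gamma_w(t/2),\qquad E(w)=q(1;w).$$

Rescaling time gives $q(t;w)=E(tw)$. Thus a coast of duration $t$ with midpoint rate $w$ multiplies the attitude on the right by $E(tw)$. The map $E$ is smooth, and $E(\theta e_i)=\cos\frac\theta2+e_i\sin\frac\theta2$.

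Put $a_i=1/J_i$. Define a symmetric array on the indices $0,\dots,3$, with zero diagonal, by $a_{0i}=a_{jk}=a_i$ whenever $\{i,j,k\}=\{1,2,3\}$.

**Lemma 1.** *Let $q=q(t;w)$, $p_\pm=J\omega_w(\pm t/2)$ and $P=qp_+$. Then $P\cdot q=0$, $\|P\|=\|Jw\|$, and*

$$p_\pm=q_0P_v-P_0q_v\mp q_v\times P_v, \tag{5}$$

$$\dot q_i=\tfrac12\sum_{j=0}^3a_{ij}(P_iq_j-P_jq_i)q_j,\qquad \dot P_i=\tfrac12\sum_{j=0}^3a_{ij}(P_iq_j-P_jq_i)P_j. \tag{6}$$

*The pair $(q_0,P_0)$ never vanishes. For $i\ge1$, the pair $(q_i,P_i)$ vanishes identically if $w_i=0$, and never vanishes otherwise.*

*Proof.* The first two identities hold because $p_+$ is a pure quaternion of norm $\|Jw\|$. Conservation of inertial angular momentum gives
$$P=\bar\gamma_w(-t/2)\,(Jw)\,\gamma_w(t/2)=p_-q.$$
Expanding $p_+=\bar qP$ and $p_-=P\bar q$ gives Eq. (5).

With $\omega_\pm=J^{-1}p_\pm$, both $q$ and $P$ solve $\dot z=\frac14(\omega_-z+z\omega_+)$, that is,
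$$4\dot z_0=-(\omega_++\omega_-)\cdot z_v,\qquad 4\dot z_v=z_0(\omega_++\omega_-)+(\omega_--\omega_+)\times z_v .$$
Substituting Eq. (5) gives Eq. (6).

For fixed $i$, Eq. (6) is a homogeneous linear system for $(q_i,P_i)$, with coefficients formed from the other components. Its initial value is $(1,0)$ for $i=0$ and $(0,J_iw_i)$ otherwise. This proves the last assertions. ∎

## Motivation and Main Result

The controller of [1] uses the variable $\Omega=\omega+2g^2\hat k\beta_v$, where $g$ is $C^1$ and $\hat k$ is the dynamic gain. Taking $\hat k$ to be the reciprocal of the persistence filter state corresponds to [3]. For any update law of $\hat k$, substituting that controller into Eq. (1) gives
$$J\dot\Omega=-\Omega\times J\omega-\tfrac12g^2\hat k(1+\beta_0)J\Omega .$$

A spacecraft that starts at rest with $g(0)=0$ therefore has $\Omega\equiv0$, and it is at rest whenever the thruster is off. By Eq. (4), a window with peak torque $U$ then turns it by at most $U\delta^2/(4J_1)$. Removing an angle $\theta$ in $N$ windows requires

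$$U\ge\frac{4J_1\theta}{N\delta^2}. \tag{7}$$

No learning rate changes this bound. To do better, the body has to turn during the gaps.

The limit on doing so with a single gap involves the following angle. For a nonspherical body, define

$$\nu=\sqrt{\frac{(J_3-J_1)(J_3-J_2)}{J_1J_2}},\qquad h(x)=\sin x\cos\nu x+\frac{J_3-J_1}{J_1}\cos x\,\frac{\sin\nu x}{\nu},$$

$$\theta_c=\inf\{\theta>0:\ h(\theta/2)<0\}. \tag{8}$$

Here $\sin(\nu x)/\nu$ means $x$ when $\nu=0$. Since $1-\nu^2=J_3(J_1+J_2-J_3)/(J_1J_2)$, Eq. (2) gives $\nu\le1$. If $\nu<1$, then $h>0$ on $(0,\pi/2]$ and $h(\pi)<0$, so $\pi<\theta_c<2\pi$. For a flat body, $\nu=1$ and $h$ is a positive multiple of $\sin2x$, so $\theta_c=\pi$.

Let $U_N(\Theta)$ be the infimum of the peaks of continuous $N$-burn laws on $K_\Theta$.

**Theorem 1.** *Assume Eqs. (2) and (3), and let $0<\Theta<2\pi$.*

*(a) For one burn,*
$$\frac{2J_1\Theta}{\delta^2}\le U_1(\Theta)\le\frac{16\pi J_3\Theta}{\delta^2}.$$

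*(b) If the body is nonspherical and $\Theta>\theta_c$, there is $\eta>0$, depending only on $J$ and $\Theta$, such that*
$$\frac{\eta J_1}{4\delta^2}\le U_2(\Theta)\le U_1(\Theta).$$
*The lower bound also holds for continuous laws that only have to finish within an angle $\eta/2$ of the target, at any rate.*

*(c) For every $N\ge3$,*
$$\frac{J_1\Theta}{N^2\delta T}\le U_N(\Theta)\le\frac{64\pi J_3\Theta}{N^2\delta T}.$$
*One law, defined on all of $\mathbb S^3\setminus\{-1\}$, meets the upper bound for every $\Theta$.*

*(d) The inequalities in (c) also hold for $N=2$ if $\Theta<\pi$ or if the body is spherical.*

All the lower bounds apply to the delivered torque $gu$ as well as to $u$. Those in (a), (c) and (d) follow directly from Eq. (4). Starting from rest with peak $U$, the body turns by at most $U\delta^2/(2J_1)$ during the first window. It turns by at most $NT\cdot NU\delta/J_1$ before the $N$th window closes. The next two sections prove the remaining bounds.

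## Controller Design

The controller splits the required rotation into two equal halves and performs each along a coast. It uses the following lemma, whose proof closes this section.

**Lemma 2.** *Under Eq. (2), there is a smooth map $W$ on $\{z\in\mathbb S^3:z_0>0\}$ with*
$$E(W(z))=z,\qquad \|JW(z)\|\le J_3\,\angle z.$$
*For a spherical body, such a map exists on $\mathbb S^3\setminus\{-1\}$.*

### Control input

Each half is executed by time scaling, as is standard for manipulators [11]. On an interval $[t_a,t_b]$ with $m=\int_{t_a}^{t_b}g>0$, put
$$G(t)=\int_{t_a}^tg,\qquad \Lambda=\int_{t_a}^{t_b}\sin^2\frac{\pi G}m\,dt,\qquad \sigma(t)=-\frac12+\frac1\Lambda\int_{t_a}^t\sin^2\frac{\pi G}m\,dt'.$$
For $w\in\mathbb R^3$, the input on this interval, called a *leg*, is

$$u(t)=\frac{\pi}{m\Lambda}\,\sin\frac{2\pi G(t)}m\;J\omega_w(\sigma(t)). \tag{9}$$

Consider the motion $\beta(t)=\beta(t_a)\bar\gamma_w(-\frac12)\gamma_w(\sigma(t))$. Its rate is $\omega=\dot\sigma\,\omega_w(\sigma)$. Since $\omega_w$ solves the free Euler equation,
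$$J\dot\omega+\omega\times J\omega=\ddot\sigma J\omega_w(\sigma)=gu.$$
Also $\dot\sigma=0$ at both ends, and $\sigma(t_b)=\frac12$. A leg therefore moves the body from rest at $\beta(t_a)$ to rest at $\beta(t_a)E(w)$, with

$$\|u\|\le\frac{\pi\|Jw\|}{m\Lambda}. \tag{10}$$

For $\beta(0)\ne-1$, choose

$$r=\frac{1+\bar\beta(0)}{\|1+\bar\beta(0)\|},\qquad w=W(r). \tag{11}$$

Then $r_0>0$, $r^2=\bar\beta(0)$ and $\|Jw\|\le\frac12J_3\angle\beta(0)$. Two successive legs with this $w$, and zero input elsewhere, end exactly at the target. The input is continuous in time and smooth in $\beta(0)$, and it does not use $\dot g$.

It remains to place the legs. Fix $\tau\in(0,\delta)$ with $\int_0^\tau g=\mu/2$.

*Three or more windows.* Let $n=\lfloor(N-1)/2\rfloor\ge N/4$, and use the intervals $[\tau,\tau+nT]$ and $[\tau+nT,\tau+2nT]$. Each has $m=n\mu$, and $G=(j-\frac12)\mu$ during its $j$th gap. Hence
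$$\Lambda\ge(T-\delta)\sum_{j=1}^n\sin^2\frac{(2j-1)\pi}{2n}\ge\frac{n(T-\delta)}2 .$$
Eqs. (10) and (3) give
$$\|u\|\le\frac{\pi J_3\,\angle\beta(0)}{n^2\mu(T-\delta)}\le\frac{64\pi J_3\,\angle\beta(0)}{N^2\delta T},$$
which proves (c).

*One window.* Use $[0,\tau]$ and $[\tau,\delta]$. Now $m=\mu/2$ and $\Lambda\ge\int g\sin^2(\pi G/m)\,dt=m/2$. Thus $\|u\|\le4\pi J_3\Theta/\mu^2$, which proves (a). Leaving the second window idle shows that $U_2\le U_1$.

*Two windows.* Under the hypotheses of (d), use a single leg on $[\tau,\tau+T]$ with $w=W(\bar\beta(0))$. Here $m=\mu$ and $\Lambda\ge T-\delta$, so $\|u\|\le4\pi J_3\Theta/(\delta T)$. This proves (d).

The last bound holds for every body and every $\Theta$ if continuity is dropped, since a shortest coast can be chosen for each attitude. In case (b), continuity therefore costs a factor of order $T/\delta$.

For $N\ge3$, the unused interval $[0,\tau]$ can absorb a nonzero initial rate. Follow the coast through the initial state with $\sigma(0)=0$ and $\dot\sigma=\cos^2\big(\frac\pi\mu\int_0^tg\big)$. The calculation above shows that the body stops at time $\tau$, with $\|u\|\le\pi\|J\omega(0)\|/\mu$. Eq. (11) is then applied to $\beta(\tau)=\beta(0)\gamma_{\omega(0)}(\sigma(\tau))$. The resulting law excludes exactly one quaternion for each initial rate.

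### Proof of Lemma 2

For axisymmetric bodies the lemma follows from [8]. A proof for all moments satisfying Eq. (2) is included to keep the paper self-contained. Step 2 is a concavity argument of the type used in Arrow's sufficiency theorem [12]. The affine relation in Step 3 parallels the modified moments of inertia of Hairer and Vilmart [13].

For a spherical body, $E(w)=\exp(w/2)$ and one takes $W=2\log$. Assume now that the body is nonspherical. Let $\rho(z)$ be the distance from $1$ to $\{z,-z\}$ in the metric $\|\cdot\|_J$. The first three steps show that, for $\|w\|_J=1$,

$$q_0(s;w)>0\ \text{ for all }s\in[0,t]\quad\Longrightarrow\quad\rho(q(t;w))=t. \tag{12}$$

The hypothesis is open in $w$ and the conclusion is closed, so we may assume $w_1w_2w_3\ne0$. Since $q_i=w_it/2+O(t^2)$ for $i\ge1$, there is a maximal interval $(0,t^*)$ on which all four components of $q$ are nonzero.

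*Step 1: a quadratic form.* On $(0,t^*)$ define
$$M_i=P_i/q_i,\qquad B_{ij}=a_{ij}(M_i-M_j)^2,\qquad b(X,Y)=\tfrac12\sum_{i,j=0}^3B_{ij}X_iY_j.$$
Let $D$ be the $3\times3$ diagonal matrix with entries $D_i=M_i-M_0$. As $t\to0$, we have $M_0\to0$ and $tM_i\to2J_i$ for $i\ge1$. Eq. (6) gives

$$\dot M_i=-\tfrac12\sum_{j=0}^3B_{ij}q_j^2\le0. \tag{13}$$

For $z\in\mathbb S^3$, put $Z=(z_0^2,\dots,z_3^2)$ and $\Pi_\pm(z)=z_0Dz_v\mp z_v\times Dz_v$. Expanding the squares gives
$$\Pi_\pm^TJ^{-1}\Pi_\pm=b(Z,Z)\pm2(C_1+C_2+C_3)\,z_0z_1z_2z_3,$$
where $C_1=a_1D_1(D_2-D_3)$ and $C_2,C_3$ are obtained cyclically. By Eq. (5), $\Pi_\pm(q)=p_\pm$. Conservation of energy gives $p_\pm^TJ^{-1}p_\pm=1$. With $Q=(q_0^2,\dots,q_3^2)$, it follows that

$$C_1+C_2+C_3=0,\qquad b(Q,Q)=1. \tag{14}$$

The symmetric matrix $B$ has zero diagonal, and $B_{0i}B_{jk}=C_i^2$ for $\{i,j,k\}=\{1,2,3\}$. Therefore
$$\det B=-(C_1+C_2+C_3)(-C_1+C_2+C_3)(C_1-C_2+C_3)(C_1+C_2-C_3)=0.$$
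So one eigenvalue is zero, and the other three sum to zero. Their product is then $\frac13\operatorname{tr}B^3$, which is nonnegative because the entries of $B$ are. Hence at most one eigenvalue is positive.

It follows that $b$ is negative semidefinite on the $b$-orthogonal complement of $Q$. Applying this to $Z-b(Q,Z)Q$, and using $b(Q,Z)\ge0$, gives

$$\sqrt{b(Z,Z)}\le b(Q,Z). \tag{15}$$

*Step 2: the coast is shortest on $(0,t^*)$.* Let $\dot z=\frac12z\xi$, with $z(0)=1$ and $\|\xi\|_J\le1$. By Eqs. (13)–(15) and the Cauchy–Schwarz inequality,
$$\frac d{dt}\sum_{i=0}^3M_iz_i^2=-b(Q,Z)+\Pi_+(z)\cdot\xi\le-b(Q,Z)+\sqrt{b(Z,Z)}\le0.$$
The sum tends to zero as $t\to0$, since $z_v=O(t)$. It is also even in $z$. Thus $\sum_iM_i(t)z_i^2\le0$ whenever $\rho(z)\le t$.

At $z=q(t)$ this form equals $P\cdot q=0$, and its gradient $2P$ is nonzero and tangent to $\mathbb S^3$. The form is therefore positive at points arbitrarily near $q(t)$, so $\rho(q(t))\ge t$. The coast itself gives the reverse inequality. In particular $t^*$ is finite.

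*Step 3: the scalar part vanishes first.* Let $(0,t')\subset(0,t^*)$ be the maximal initial interval on which all $D_i>0$. Put
$$y_i=D_iq_i=P_i-M_0q_i,\qquad x_i=1/D_i=q_i/y_i .$$
These functions are smooth on $[0,t')$, and $x_i(0)=0$.

Dividing the first equation of (14) by $D_1D_2D_3$ shows that $(x_i)$, $(a_i)$ and $(1,1,1)$ are linearly dependent. The last two are independent, so $x_i=\alpha+\lambda a_i$ for unique smooth functions with $\alpha(0)=\lambda(0)=0$. Eq. (13) becomes
$$2\dot x_i=a_iq_0^2+\sum_{j=1}^3\big[a_{ij}(x_i-x_j)^2-a_jx_i^2\big]y_j^2 .$$

For $i,j\in\{1,2,3\}$, direct expansion gives $a_{ij}(a_i-a_j)^2-a_ja_i^2=\phi_j+\psi_ja_i$, where
$$\phi_j=a_1a_2a_3\,a_j\,(J_1+J_2+J_3-2J_j),\qquad \psi_j=\frac{a_1a_2a_3}{a_j}-a_j(a_1+a_2+a_3).$$
Eq. (2) says that every $\phi_j$ is nonnegative. Comparing coefficients yields
$$2\dot\alpha=\sum_j(\phi_j\lambda^2-a_j\alpha^2)y_j^2,\qquad 2\dot\lambda=q_0^2+\lambda\sum_j(\psi_j\lambda-2a_j\alpha)y_j^2.$$
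Each equation has the form $\dot f=k(t)f+(\text{a nonnegative term})$, with $k$ continuous on $[0,t')$. Hence $\alpha,\lambda\ge0$, and $D_i/D_j\le J_3/J_1$ for all $i,j$.

If $t'<t^*$, one $D_i$ vanishes at $t'$, and then all three do. This contradicts $b(Q,Q)=1$. Thus $M_i>M_0$ on $(0,t^*)$ for $i\ge1$.

Suppose that $q_0(t^*)\ne0$. Then $M_0$ is bounded near $t^*$, and so are the nonincreasing functions $M_i>M_0$. Some $q_i$ with $i\ge1$ vanishes at $t^*$, and $P_i=M_iq_i$ vanishes with it. This contradicts Lemma 1. So $t^*$ is the first zero of $q_0$, and Eq. (12) follows from Step 2.

*Step 4: the inverse.* Let $z_0>0$ and $z\ne1$. Take a shortest unit-speed coast from $1$ to $\{z,-z\}$, with length $\ell$ and midpoint rate $w$.

Suppose $q_0(s;w)=0$ for some $s<\ell$. Replace the middle piece of length $s$ by its reversal, whose net rotation is $\bar q(s)=-q(s)$. This gives another shortest path to $\{z,-z\}$, with the same initial piece but the opposite endpoint. That is impossible, since a shortest path is a geodesic and is determined by its initial piece.

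Hence $q(\ell;w)=z$, and $q_0$ is positive on an interval extending past $\ell$. By Eq. (12), the coast remains shortest when prolonged, so $z$ is not a cut point of $1$. Off the cut locus, the shortest geodesic is unique and depends smoothly on its endpoint [14, Theorem 10.34]. Let $W(z)$ be its midpoint rate when it is traversed in unit time.

Comparison with the eigenaxis path gives $\|W(z)\|_J\le\sqrt{J_3}\,\angle z$. Together with $\|JW\|\le\sqrt{J_3}\|W\|_J$, this completes the proof. ∎

## Limitation of Two Burns

Two short burns of moderate torque barely change the attitude, so the coast between them must do nearly all the turning. The next lemma shows that this coast cannot be chosen continuously. It places no bound on the size of $v$.

**Lemma 3.** *Assume Eq. (2), let the body be nonspherical, and let $\theta_c<\Theta<2\pi$. There is $\eta>0$ such that no continuous map $v:K_\Theta\to\mathbb R^3$ satisfies*

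$$\angle\big(\bar z\,E(v(z))\big)\le\eta\qquad\text{for all }z\in K_\Theta. \tag{16}$$

*Proof.* Write $K=K_\Theta$.

*Step 1: two coasts with opposite rates about $e_1$.* Linearize the Euler equation about the spin $\theta e_3$, with perturbation $e_1$ at time zero. The solution is
$$\xi(s)=\cos(\nu\theta s)\,e_1+\frac{J_3-J_1}{J_2}\,\frac{\sin\nu\theta s}{\nu}\,e_2 .$$
Since $\xi$ anticommutes with $e_3$, variation of constants gives
$$\frac{\partial E}{\partial w_1}(\theta e_3)=\frac12\int_{-1/2}^{1/2}e^{\theta(s+1/2)e_3/2}\,\xi(s)\,e^{\theta(1/2-s)e_3/2}\,ds=\frac12\int_{-1/2}^{1/2}e^{\theta se_3}\xi(s)\,ds.$$
The $e_1$ component is

$$\frac{\partial E_1}{\partial w_1}(\theta e_3)=\frac1\theta\int_0^{\theta/2}\Big[\cos x\cos\nu x-\frac{J_3-J_1}{J_2}\sin x\,\frac{\sin\nu x}\nu\Big]dx=\frac{J_1}{J_3\theta}\,h(\theta/2), \tag{17}$$

because the bracket equals $(J_1/J_3)h'(x)$.

Choose $\theta\in(0,\Theta)$ with $h(\theta/2)<0$. For small $\epsilon>0$, the vectors
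$$w^+=\epsilon e_1,\qquad w^-=\theta e_3-\epsilon e_1$$
both satisfy $E_1(w^\pm)>0$. Let $\Gamma$ be the union of the segments from $0$ to $w^+$ and from $0$ to $w^-$. For small $\epsilon$, the set $E(\Gamma)$ lies in the interior of $K$. Fix such an $\epsilon$, and choose $\eta>0$ with
$$\Theta-\eta>\pi,\qquad \max_{w\in\Gamma}\angle E(w)<\Theta-\eta,\qquad E_1(w^\pm)>\eta.$$

Suppose that $v$ satisfies Eq. (16). On $\partial K$ we have $\angle E(v)\ge\Theta-\eta$, so $v(\partial K)$ misses $\Gamma$. The Brouwer degree $\deg(v,K,w)$ is therefore defined and constant for $w\in\Gamma$.

*Step 2: this degree is nonzero.* Call a continuous map $\Psi:K\to\mathbb R^4\setminus\{0\}$ *admissible* if its scalar part is negative on $\partial K$. The degree of $\Psi/\|\Psi\|$ is then the same at all points of the open hemisphere $\{z_0>0\}$. It is unchanged by homotopies through admissible maps.

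The inclusion of $K$ has degree one. So does $E\circ v$, because the straight-line homotopy between them is admissible.

Suppose $\deg(v,K,0)=0$. By Hopf's theorem, a degree-zero map from the boundary of a three-dimensional ball into $\mathbb R^3\setminus\{0\}$ extends over the ball without zeros [15]. Let $\tilde v$ be such an extension of $v|_{\partial K}$. The homotopy $E((1-s)v+s\tilde v)$ is fixed on $\partial K$, so $q=E\circ\tilde v$ has degree one.

Take $P$ from Lemma 1 with $t=1$ and $w=\tilde v(z)$. It is nonzero, so rescale it to unit length. Then $q$ and $P$ are orthonormal and continuous on $K$, and $q_0^2+P_0^2>0$. The quaternion
$$\zeta=q_0P-P_0q$$
is pure, and it satisfies $\|\zeta\|^2=q_0^2+P_0^2>0$ and $\zeta\cdot q=-P_0$.

The map $\Psi=q_0-P_0\zeta$ has the same scalar part as $q$, and
$$\Psi\cdot q=q_0^2+P_0^2>0.$$
The straight-line homotopy from $q$ to $\Psi$ is thus admissible.

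Since $K$ is contractible, $\zeta$ can be deformed to the constant $e_1$ through maps $\zeta_s:K\to\mathbb R^3\setminus\{0\}$. The maps $q_0-P_0\zeta_s$ are admissible, again because $(q_0,P_0)\ne(0,0)$. So $q_0-P_0e_1$ has degree one. But its normalized image lies in a great circle, which forces degree zero. This contradiction proves the claim.

*Step 3: conclusion.* By Steps 1 and 2, $v$ attains every value in $\Gamma$. Choose $z^\pm\in K$ with $v(z^\pm)=w^\pm$. Eq. (16) implies $|E_1(v(z))-z_1|\le\eta/2$, so both points belong to
$$K^+=\{z\in K:\ z_1>\eta/2\}.$$

This set is connected. Indeed, any of its points can be moved, with $z_1$ fixed and $z_0$ increasing, to the arc $\{z_0\ge0,\ z_1>\eta/2,\ z_2=z_3=0\}$.

On $K^+$ we have $E_1(v(z))>0$, and hence $v_1(z)\ne0$ by Lemma 1. So $v_1$ has constant sign on $K^+$. This contradicts $v_1(z^\pm)=\pm\epsilon$. ∎

*Proof of the lower bound in Theorem 1(b).* Take $\eta$ from Lemma 3. Consider a continuous law with $\|gu\|\le U$ that achieves $\angle\beta(T+\delta)\le\eta/2$ from every state of rest in $K_\Theta$. The motion factors as
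$$\beta(T+\delta)=\beta(0)\,R_1\,E(v)\,R_2,\qquad v=(T-\delta)\,\omega\Big(\frac{T+\delta}2\Big),$$
where $R_1$ and $R_2$ are the rotations made during the two windows.

The vector $v$ is continuous in $\beta(0)$, because solutions of the Euler equation depend continuously on an $L^1$ input. Eq. (4) gives
$$\angle R_1\le\frac{U\delta^2}{2J_1},\qquad \angle R_2\le\frac{3U\delta^2}{2J_1}.$$
By bi-invariance,
$$\angle\big(\beta(0)E(v)\big)\le\frac\eta2+\frac{2U\delta^2}{J_1}.$$
If $U\le\eta J_1/(4\delta^2)$, then $v$, viewed as a function of $z=\bar\beta(0)\in K_\Theta$, satisfies Eq. (16). Lemma 3 excludes this. ∎

## Numerical Results

The values in this section are evaluations of the formulas above, not simulations. Table 1 lists the critical angle of Eq. (8).

| Body | Principal moments | $\theta_c$ |
|---|---|---|
| First satellite of [1] | 2.15, 2.64, 3.10 | about $261^\circ$ |
| Second satellite of [1] | 14.27, 17.00, 20.74 | about $258^\circ$ |
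| Oblate axisymmetric | $J_1=J_2<J_3$ | $360^\circ\,J_1/J_3$ |
| Flat | $J_3=J_1+J_2$ | $180^\circ$ |

*Table 1. Error range beyond which a continuous two-burn law needs a peak of order $\delta^{-2}$.*

Angles above $180^\circ$ arise because the laws considered here, like those of [1] and [3], distinguish $\beta$ from $-\beta$. If the sign is first chosen to make $\beta_0$ positive, the two-burn law covers every physical attitude except the half-turns.

When the sign is switched with hysteresis [16], each mode serves a set $\{\beta_0\ge-\varepsilon\}$. If that mode is to be a continuous two-burn law, Theorem 1(b) applies as soon as $\varepsilon>-\cos(\theta_c/2)$. For a flat body it applies for every $\varepsilon>0$.

Table 2 uses the first satellite, with moments in kg m², $N=3$, $T=8$ s and $\mu=0.75\,\delta$. It compares the lower bound of Eq. (7) with the upper bound of Eq. (10), where $m=\mu$ and $\Lambda\ge T-\delta$.

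| $\delta$, s | Any law that halts between windows | Proposed law |
|---|---|---|
| 3.2 | at least 0.28 | at most 0.43 |
| 0.32 | at least 28 | at most 2.7 |
| 0.032 | at least 2800 | at most 26 |

*Table 2. Peak torque per radian of error removed, in N m.*

At the long windows used in [1], these bounds establish no advantage. The advantage appears as the windows shorten, and it grows in proportion to $T/\delta$.

## Conclusions

For continuous laws that bring a nonspherical spacecraft from rest to a target, from all quaternions outside a small neighborhood of the antipode, a second burn does not improve the order of the peak torque. It remains $\delta^{-2}$. A third burn lowers it to $(\delta T)^{-1}$, and the proposed law attains the optimal order $(N^2\delta T)^{-1}$ for every $N\ge3$. The construction assumes that the inertia and the schedule are known.

The error range at which two burns stop being sufficient lies between $180^\circ$ and $\theta_c$, and it equals $180^\circ$ for flat bodies. Its exact value for other nonspherical bodies is not determined here.
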